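\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\newcommand{\cA}{\mathcal{A}_u}
\newcommand{\cM}{\mathcal{M}}

\title{On the Error Bounds of Distributed Continuous-time Filtering\\
with Modeling Errors: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Lyu, Li, Shi, and Shi on distributed
continuous-time filtering with modeling errors. The setting is an undirected
connected network, an observable and controllable nominal model, and stable error
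dynamics. First, we give a short proof of the two-sided bound on the trace of the
estimation error covariance, with the same radius, and of the expansions of its
two coefficients for a large consensus parameter. The expansions come from
Cramer's rule, with no change of coordinates and no block equations. Next, we
show that the remaining clauses of the theorem are false as printed: two
auxiliary norm bounds fail, and the first-order terms of the expansions can be
zero or negative. Finally, we provide valid auxiliary bounds for a stable plant
with a sufficiently small deviation of the state matrix, and show that some such
restriction is unavoidable.
\end{abstract}

In a sensor network, each node estimates the state of a common process from its
own measurements and from the estimates of its neighbors. For continuous-time
models, Olfati-Saber \cite{olfati} coupled local Kalman--Bucy filters through a
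consensus term. Battilotti et al.\ \cite{battilotti} constructed a filter whose
error covariance approaches the centralized optimum as the consensus parameter
grows, and Perez-Salesa et al.\ \cite{perez} treated time-varying systems. The
general principle that a strongly coupled network follows the average of its
local dynamics is developed by Lee and Shim \cite{lee}.

A filter is usually designed from an inexact model. For one sensor, Griffin and
Sage \cite{griffin} derived the equations of the resulting error covariance, and
Toda and Patel \cite{toda} bounded the mean square error. Lyu et al.\ \cite{lyu}
took up this question for the filter of \cite{battilotti}. Their main result,
\cite[Theorem~1]{lyu}, consists of four assertions:
\begin{enumerate}
\item[(a)] the actual steady-state mean square error lies within an explicit
radius $\rho$ of the nominal one;
\item[(b)] the two coefficients in $\rho$ have the form
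$(a_i+b_i/\gamma_u+c_i/\gamma_u^2+O(\gamma_u^{-3}))^{1/2}$ with $a_i>0$, where
$\gamma_u$ is the consensus parameter;
\item[(c)] two auxiliary covariances $\bar S$ and $\bar X$ obey the bounds
reproduced in \eqref{eq:printed} below;
\item[(d)] $b_1,b_2>0$, and $\rho$ decays as $\gamma_u$ grows.
\end{enumerate}
The argument of \cite{lyu} is the only one that we know of. For (b), it
diagonalizes the Laplacian, partitions a Lyapunov equation, postulates that the
solution is analytic, and determines its leading blocks from four equations.

The aim of this paper is a simpler proof. The theorem cannot be proved word for
word, because (c) and (d) are false. The contributions are the following.
\begin{enumerate}
\item We prove (a) and (b) under the three standing assumptions of \cite{lyu}
(\textbf{Theorem~\ref{thm:main}}, Items 1 and 2). Assertion (a) is obtained for
every stabilizing $\gamma_u$, and neither assertion needs the two nonvanishing
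conditions imposed in \cite{lyu}. One rearrangement of the Lyapunov equation
yields both the analyticity and the limit.
\item We replace (c) by bounds that apply to a stable plant with a sufficiently
small deviation of the state matrix (\textbf{Theorem~\ref{thm:main}}, Item 3, and
\textbf{Proposition~\ref{prop:S}}). We replace (d) by
$\rho=\rho_\infty+O(1/\gamma_u)$.
\item We disprove (c) and (d) by exact two-sensor examples
(\textbf{Section~\ref{sec:examples}}). The stability threshold printed in
\cite{lyu} can also be too small, so we prove a valid one
(\textbf{Proposition~\ref{prop:stable}}).
\end{enumerate}
All references to \cite{lyu} are to its arXiv text. Its Theorems 2 and 3 are not
discussed here.

Section~\ref{sec:problem} describes the model, and Section~\ref{sec:indices}
recalls the two performance indices. Section~\ref{sec:analysis} contains the
proofs, Section~\ref{sec:examples} the counterexamples, and
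Section~\ref{sec:conclusions} the conclusions. The two textbook facts on which we
rely are stated in the appendix.

\textit{Notations}: All matrices are real. The inner product
$\langle X,Z\rangle=\Tr(X^TZ)$ has the norm $\|\cdot\|_F$, and $\|\cdot\|_2$ is
the spectral or Euclidean norm. The smallest singular value is
$\underline\sigma(\cdot)$, and the largest eigenvalue of a symmetric matrix is
$\bar\lambda(\cdot)$. Inequalities between symmetric matrices refer to the
semidefinite order. We write $\otimes$ for the Kronecker product, $\vect$ for
column stacking, $1_N$ for the all-ones vector, and $U_N=1_N1_N^T$. A matrix is
Hurwitz if all its eigenvalues have negative real parts.

\section{Problem Statement}\label{sec:problem}

A state $x(t)\in\mathbb{R}^n$ is observed by $N\ge2$ sensors:
\begin{equation}\label{eq:system}
\dot x=Ax+\omega,\qquad y_i=C_ix+\nu_i,\qquad i=1,\dots,N.
\end{equation}
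The zero-mean white noises $\omega,\nu_1,\dots,\nu_N$ have intensities
$Q,R_1,\dots,R_N$. They are mutually uncorrelated, and uncorrelated with the
initial data, which have finite second moments. Sensor $i$ has the neighbor set
$\mathcal N_i$, and $\mathcal L$ is the Laplacian of the communication graph.

The designer knows only the nominal matrices $A_u$, $C_{i,u}$, $Q_u\ge0$, and
$R_{i,u}>0$. The modeling errors are
\[
\Delta A=A_u-A,\quad \Delta C_i=C_{i,u}-C_i,\quad
\Delta Q=Q_u-Q,\quad \Delta R_i=R_{i,u}-R_i.
\]
The subscript $d$ marks a block diagonal matrix with one block per sensor. Thus
$A_d=I_N\otimes A$, $A_{d,u}=I_N\otimes A_u$, $R_d=\diag\{R_i\}$, and similarly
for $R_{d,u}$, $\Delta A_d$, and $\Delta R_d$. The problem is to bound the
steady-state estimation error by the nominal model and the Frobenius norms of the
modeling errors, and to describe the bound for a large consensus parameter.

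\section{Performance Indices}\label{sec:indices}

\subsection{Nominal Distributed Kalman Filter}

The three assumptions in this section are those of \cite{lyu}.

\begin{assumption}\label{ass:graph}
The graph is connected and undirected.
\end{assumption}

\begin{assumption}\label{ass:model}
The pair $(A_u,[C_{1,u}^T,\dots,C_{N,u}^T]^T)$ is observable, and the pair
$(A_u,Q_u^{1/2})$ is controllable.
\end{assumption}

Let $H=\sum_iC_{i,u}^TR_{i,u}^{-1}C_{i,u}$, and let $P>0$ be the solution, given
by Lemma~\ref{lem:riccati}, of
\begin{equation}\label{eq:riccati}
A_uP+PA_u^T+Q_u-PHP=0.
\end{equation}
With $K_i=NPC_{i,u}^TR_{i,u}^{-1}$, the nominal filter is
\begin{equation}\label{eq:filter}
\dot{\hat x}_i=A_u\hat x_i+K_i(y_i-C_{i,u}\hat x_i)
+\gamma_uP\sum_{j\in\mathcal N_i}(\hat x_j-\hat x_i).
\end{equation}
Set
\begin{gather*}
K=\diag\{K_i\},\qquad G=\diag\{A_u-K_iC_{i,u}\},\qquad
F=\diag\{K_i\Delta C_i-\Delta A\},\\
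M=\mathcal L\otimes P,\qquad \cA=G-\gamma_uM.
\end{gather*}
In \cite{lyu}, the matrices $P,K,G,F$ are called
$P_u(\infty),K_{d,u},G_{d,u},F_{d,u}$. When $\cA$ is Hurwitz, the steady-state
nominal performance index $\bar\Sigma_u$ is defined by
\begin{equation}\label{eq:Su}
\cA\bar\Sigma_u+\bar\Sigma_u\cA^T+KR_{d,u}K^T+U_N\otimes Q_u=0.
\end{equation}

\subsection{Estimation Error Covariance}

Stack the errors $x-\hat x_i$ into $\eta$ and the noises $\nu_i$ into $\nu$, and
let $\Sigma_e(t)=\mathbb{E}\{\eta(t)\eta^T(t)\}$.

\begin{assumption}\label{ass:F}
Either $F=0$ or $A$ is Hurwitz.
\end{assumption}

The next proposition recalls the steady-state equations of \cite{lyu}, which come
from the state augmentation of \cite{griffin}. When $F=0$, every product of $F$
and $\bar S$, or of their norms, is read as zero.

\begin{proposition}\label{prop:cov}
Let Assumptions \ref{ass:graph}--\ref{ass:F} hold, and let $\cA$ be Hurwitz. Then
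$\Sigma_e(t)$ tends to a matrix $\bar\Sigma_e\ge0$ with
\begin{equation}\label{eq:Se}
\cA\bar\Sigma_e+\bar\Sigma_e\cA^T+F\bar S^T+\bar SF^T+KR_dK^T+U_N\otimes Q=0.
\end{equation}
Here, for Hurwitz $A$, the matrices $\bar S$ and $\bar X$ are defined by
\begin{equation}\label{eq:SX}
\cA\bar S+\bar SA_d^T+F\bar X+U_N\otimes Q=0,\qquad
A_d\bar X+\bar XA_d^T+U_N\otimes Q=0,
\end{equation}
and they satisfy
$\left[\begin{smallmatrix}\bar\Sigma_e&\bar S\\ \bar S^T&\bar X\end{smallmatrix}\right]\ge0$.
\end{proposition}

\begin{proof}
Put $x_c=1_N\otimes x$. Since $Mx_c=0$, \eqref{eq:system} and \eqref{eq:filter} give
\[
\dot\eta=\cA\eta+Fx_c+1_N\otimes\omega-K\nu,\qquad
\dot x_c=A_dx_c+1_N\otimes\omega.
\]
If $A$ is Hurwitz, so is the block triangular matrix of this system. By
Lemma~\ref{lem:sylvester}, the second moment of $(\eta,x_c)$ tends to the solution
of its algebraic Lyapunov equation, whose blocks are \eqref{eq:Se} and
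\eqref{eq:SX}. If $F=0$, the same argument applies to $\eta$ alone.
\end{proof}

\section{Performance Analysis}\label{sec:analysis}

Let $V=N^{-1/2}\,1_N\otimes I_n$, so that $V^TV=I_n$. By
Assumption~\ref{ass:graph}, $\mathcal L\ge0$ has the kernel $\mathbb{R}1_N$.
Together with Lemma~\ref{lem:riccati}, this shows that
\begin{equation}\label{eq:facts}
M\ge0,\qquad \ker M=\operatorname{range}V,\qquad
\bar G:=V^TGV=A_u-PH\ \text{ is Hurwitz}.
\end{equation}
Define $Y>0$ and, when $\cA$ is Hurwitz, $W>0$ by
\begin{equation}\label{eq:W}
\bar G^TY+Y\bar G+I_n=0,\qquad \cA^TW+W\cA+I_{nN}=0.
\end{equation}

Stability for large $\gamma_u$ is due to \cite{battilotti}, and is quoted without
proof in \cite{lyu}. To be self-contained, we derive it by the usual argument for
Finsler's lemma.

\begin{proposition}\label{prop:stable}
Let Assumptions \ref{ass:graph} and \ref{ass:model} hold. Put
$T=VYV^T+I-VV^T$ and $g=\|G^TT+TG\|_2$, and let $\mu$ be the smallest positive
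eigenvalue of $M$. Then $\cA$ is Hurwitz for $\gamma_u>(g+g^2)/(2\mu)$.
\end{proposition}

\begin{proof}
We have $T>0$, $TM=MT=M$, and $V^T(G^TT+TG)V=-I_n$. If $z\neq0$ has components of
lengths $\alpha$ in $\ker M$ and $\beta$ in $(\ker M)^\perp$, then
\[
z^T(\cA^TT+T\cA)z\le-\alpha^2+2g\alpha\beta+(g-2\gamma_u\mu)\beta^2<0.\qedhere
\]
\end{proof}

\subsection{Bounds of the Estimation Error Covariance}

The dependence on $\gamma_u$ is handled by one observation. It is an elementary
case of the inversion of a matrix pencil near a singular point, whose general
theory is given in \cite{schweitzer,avrachenkov}. None of that theory is needed.

\begin{lemma}\label{lem:cramer}
On a finite-dimensional Euclidean space, let $f$ be an affine map, $\cM$ a
self-adjoint linear map, and $\Pi$ the orthogonal projection onto $\ker\cM$.
Suppose that $\Pi f(z)=0$ has exactly one solution $z_0$ in $\ker\cM$. If
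$f(z(\gamma))=\gamma\cM z(\gamma)$ for all large $\gamma$, then, for large
$\gamma$, $z(\gamma)$ is a convergent power series in $1/\gamma$ with constant
term $z_0$.
\end{lemma}

\begin{proof}
Since $\Pi\cM=0$, we have $\Pi f(z(\gamma))=0$. Hence $z(\gamma)$ solves the
square linear system
\begin{equation}\label{eq:regular}
\cM z=\Pi f(z)+\varepsilon f(z),\qquad \varepsilon=1/\gamma.
\end{equation}
At $\varepsilon=0$ the two sides are orthogonal, so they are equal exactly when
both vanish, that is, when $z=z_0$. The determinant of the system is therefore
nonzero at $\varepsilon=0$. By Cramer's rule, its solution is a rational function
of $\varepsilon$ with no pole at $0$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:system} and the filter \eqref{eq:filter} under
Assumptions \ref{ass:graph}--\ref{ass:F}, with any $\gamma_u$ for which $\cA$ is
Hurwitz.
\begin{enumerate}
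\item We have
$\max\{0,\Tr(\bar\Sigma_u)-\rho\}\le\Tr(\bar\Sigma_e)\le\Tr(\bar\Sigma_u)+\rho$,
where
\begin{equation}\label{eq:rho}
\rho=\|K^TWK\|_F\|\Delta R_d\|_F
+\|W\|_F\big(N\|\Delta Q\|_F+2\|F\|_F\|\bar S\|_F\big).
\end{equation}
\item There are constants $a_i,b_i,c_i$ such that, as $\gamma_u\to\infty$,
\begin{align*}
\|W\|_F&=\sqrt{a_1+b_1/\gamma_u+c_1/\gamma_u^2+O(\gamma_u^{-3})},
&a_1&=\|Y\|_F^2>0,\\
\|K^TWK\|_F&=\sqrt{a_2+b_2/\gamma_u+c_2/\gamma_u^2+O(\gamma_u^{-3})},
&a_2&=\|K^TVYV^TK\|_F^2>0.
\end{align*}
Moreover, $\rho=\rho_\infty+O(1/\gamma_u)$ for a constant $\rho_\infty\ge0$.
\item If $A$ is Hurwitz, then
\[
\chi_*\|\bar X\|_F\le q,\qquad s_*\|\bar S\|_F\le\|F\|_F\|\bar X\|_F+q,
\]
where $q=N\|Q_u\|_F+N\|\Delta Q\|_F$ and
\begin{align*}
\chi_*&=\underline\sigma(I_{nN}\otimes A_{d,u}+A_{d,u}\otimes I_{nN})-2\|\Delta A\|_F,\\
s_*&=\underline\sigma(I_{nN}\otimes\cA+A_{d,u}\otimes I_{nN})-\|\Delta A\|_F.
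\end{align*}
These inequalities bound $\bar X$ and $\bar S$ when $\chi_*>0$ and $s_*>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1: Let $E=\bar\Sigma_e-\bar\Sigma_u$. By \eqref{eq:W}, and then by
\eqref{eq:Su} and \eqref{eq:Se},
\begin{equation}\label{eq:trace}
\Tr(E)=-\langle W,\cA E+E\cA^T\rangle
=-\langle K^TWK,\Delta R_d\rangle-\langle W,U_N\otimes\Delta Q\rangle
+2\langle W,F\bar S^T\rangle.
\end{equation}
The Cauchy--Schwarz inequality gives $|\Tr(E)|\le\rho$, and
$\Tr(\bar\Sigma_e)\ge0$.

Item 2: By Proposition~\ref{prop:stable}, $W$ is defined for all large
$\gamma_u$. Apply Lemma~\ref{lem:cramer} to it, with
\[
f(Z)=G^TZ+ZG+I,\qquad \cM Z=MZ+ZM.
\]
Since $\langle Z,\cM Z\rangle=\|M^{1/2}Z\|_F^2+\|ZM^{1/2}\|_F^2$, the kernel of
$\cM$ consists of the matrices $Z=VZ'V^T$. For these, $\Pi f(Z)=0$ means
$V^Tf(Z)V=\bar G^TZ'+Z'\bar G+I_n=0$, whose only solution is $Z'=Y$. Thus $W$ is
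a power series in $1/\gamma_u$ with constant term $VYV^T$. Hence $\|W\|_F^2$ and
$\|K^TWK\|_F^2$ are power series with constant terms $a_1$ and $a_2$. These are
positive because $Y>0$ and, by observability,
$V^TK=N^{-1/2}[K_1,\dots,K_N]\ne0$.

For the claim on $\rho$, it remains to expand $\bar S$ when $F\neq0$. Apply the
lemma with $f(Z)=GZ+ZA_d^T+F\bar X+U_N\otimes Q$ and $\cM Z=MZ$. On the kernel
$\{VZ'\}$, the equation $\Pi f(Z)=0$ prescribes the value of
$\bar GZ'+Z'A_d^T$. This determines $Z'$ uniquely, as $\bar G$ and $A_d$ are
Hurwitz.

Item 3: Write \eqref{eq:SX} as
\begin{align*}
A_{d,u}\bar X+\bar XA_{d,u}^T&=\Delta A_d\bar X+\bar X\Delta A_d^T-U_N\otimes Q,\\
\cA\bar S+\bar SA_{d,u}^T&=\bar S\Delta A_d^T-F\bar X-U_N\otimes Q,
\end{align*}
and take Frobenius norms. The left sides are at least $\|\bar X\|_F$ and
$\|\bar S\|_F$ times the respective smallest singular values. On the right, use
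$\|\Delta A_d\|_2\le\|\Delta A\|_F$ and $\|U_N\otimes Q\|_F\le q$.
\end{proof}

\begin{remark}
Let $\bar{\mathcal A}_u=I\otimes\cA+\cA\otimes I$. By \eqref{eq:W},
\[
\vect(I)^T\bar{\mathcal A}_u^{-1}=-\vect(W)^T,\qquad
\vect(I)^T\bar{\mathcal A}_u^{-1}(K\otimes K)=-\vect(K^TWK)^T.
\]
Since also $\|\Delta R_d\|_F^2=\sum_j\|\Delta R_j\|_F^2$, the radius
\eqref{eq:rho} and the two expansions are exactly (23), (26), and (27) of
\cite{lyu}. Identity \eqref{eq:trace} is the computation of \cite{lyu} without
vectorization. The matrix $-W$ already occurs there in the discussion of (b), and
it is a classical tool for the sensitivity of Lyapunov equations \cite{hewer}.
The main simplification is \eqref{eq:regular}. It replaces the block calculation
(40)--(43) of \cite{lyu}, and proves the analyticity that is postulated there.
\end{remark}

\subsection{The Corrected Clauses}

Assertion (c) states that
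\begin{equation}\label{eq:printed}
\|\bar X\|_F\le\frac{q}{|\chi|},\qquad
\|\bar S\|_F\le\frac{\sqrt{nN}\,\|F\|_F\|\bar X\|_F+q}{|s|}
\end{equation}
whenever the following two numbers are nonzero:
\begin{align*}
\chi&=\|I_{nN}\otimes A_{d,u}+A_{d,u}\otimes I_{nN}\|_F-2\sqrt{nN}\,\|\Delta A_d\|_F,\\
s&=\|I_{nN}\otimes\cA+A_{d,u}\otimes I_{nN}\|_F-\sqrt N\,\|\Delta A_d\|_F.
\end{align*}
Its derivation, (36)--(37) of \cite{lyu}, uses $\|B\|_F\|z\|_2$ as a lower bound
for $\|Bz\|_2$. The valid lower bound is $\underline\sigma(B)\|z\|_2$, which leads
to Item 3. The condition $s_*>0$ can be dropped as follows.

\begin{proposition}\label{prop:S}
In the setting of Theorem~\ref{thm:main}, let $A$ be Hurwitz and
$\|\bar X\|_2\le\xi$; for instance, $\xi=q/\chi_*$ if $\chi_*>0$. Put
$\rho_0=\|K^TWK\|_F\|\Delta R_d\|_F+N\|W\|_F\|\Delta Q\|_F$. Then
\[
\|\bar S\|_F\le2\xi\|W\|_F\|F\|_F+\sqrt{\xi\,(\Tr(\bar\Sigma_u)+\rho_0)}.
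\]
\end{proposition}

\begin{proof}
The block matrix in Proposition~\ref{prop:cov} is positive semidefinite. Hence
$(e_i^T\bar Sz)^2\le\xi\,[\bar\Sigma_e]_{ii}$ for each coordinate vector $e_i$
and each unit vector $z$. Maximizing over $z$, summing over $i$, and using Item 1,
we obtain
\[
\|\bar S\|_F^2\le\xi\Tr(\bar\Sigma_e)
\le\xi\big(\Tr(\bar\Sigma_u)+\rho_0+2\|W\|_F\|F\|_F\|\bar S\|_F\big).
\]
Finally, $t^2\le at+b$ with $a,b\ge0$ implies $t\le a+\sqrt b$.
\end{proof}

\begin{remark}
The $i$th block of $F$ has Frobenius norm at most
$\|\Delta A\|_F+\|K_i\|_2\|\Delta C_i\|_F$. So if $F=0$ or $\chi_*>0$, the radius
$\rho$ is bounded in terms of the nominal filter and the norms of the modeling
errors alone. Case 2 below shows that this can be impossible when $\chi_*=0$.
\end{remark}

\begin{remark}
A weak form of (d) holds when $G$ is symmetric, in particular when $n=1$. Then
$W=\frac12(\gamma_uM-G)^{-1}$ is nonincreasing in the semidefinite order over the
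stabilizing values of $\gamma_u$, and so is $K^TWK$. For $0\le Z_1\le Z_2$ we
have $\|Z_2\|_F^2-\|Z_1\|_F^2=\langle Z_2-Z_1,Z_2+Z_1\rangle\ge0$. Hence
$b_1,b_2\ge0$. Both vanish in Case 1, and both are negative in Case 3, where $G$
is not symmetric.
\end{remark}

\section{Examples}\label{sec:examples}

Each example has two sensors joined by an edge, so $\mathcal L$ has the
eigenvalues $0$ and $2$. Assumptions \ref{ass:graph}--\ref{ass:F} hold
throughout, and actual parameters equal the nominal ones unless stated otherwise.
Cases 1--3 apply to all large $\gamma_u$, so raising the threshold does not remove
them. The examples are not used in the proof of Theorem~\ref{thm:main}.

\medskip\noindent\textit{Case 1: Both bounds in \eqref{eq:printed} fail, and
$b_1=b_2=0$.} Let $n=1$, $A_u=-1$, $C_{i,u}=1$, $R_{i,u}=2$, and $Q_u=3$. Then
$P=1$, $K=I_2$, and $\cA=-2I_2-\gamma_u\mathcal L$. Therefore
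\[
\|W\|_F^2=\|K^TWK\|_F^2=\frac1{16}+\frac1{16(1+\gamma_u)^2},
\]
which gives $b_1=b_2=0$. Let $A=-1+\delta$ with $\delta<1$, so that
$F=\delta I_2$. From \eqref{eq:SX}, \eqref{eq:trace}, and
$\langle W,U_2\rangle=1/2$, we find, for every $\gamma_u\ge0$,
\begin{equation}\label{eq:scalar}
\bar X=\frac{3U_2}{2(1-\delta)},\qquad \bar S=\kappa U_2,\qquad
\Tr(\bar\Sigma_e-\bar\Sigma_u)=\delta\kappa,\qquad
\kappa=\frac{3(2-\delta)}{2(1-\delta)(3-\delta)}.
\end{equation}
Take $\delta=1/2$. Then $q=6$, $\chi=2$, and $s=\sqrt{18+2(3+2\gamma_u)^2}-1$.
The first bound in \eqref{eq:printed} reads $6\le3$. The second has the left side
$18/5$, while its right side tends to zero. If that right side were substituted
for $\|\bar S\|_F$ in $\rho$, the trace bound would fail too, since the two traces
differ by $9/10$.

\medskip\noindent\textit{Case 2: The hypotheses of \cite{lyu} allow no bound from
the norms of the errors alone.} Take two copies of Case 1, that is, $n=2$,
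$A_u=-I_2$, $C_{i,u}=I_2$, $R_{i,u}=2I_2$, and $Q_u=3I_2$. Fix $\gamma_u\ge0$ and
let
\[
A=-I_2+\diag\{\cos\theta,\sin\theta\},\qquad 0<\theta<\pi/2.
\]
For every $\theta$, $A$ is Hurwitz, $\|\Delta A\|_F=1$, $\|F\|_F=\sqrt2$,
$\chi=8-4\sqrt2>0$, and $s\ge10$. Yet \eqref{eq:scalar}, applied to each
coordinate, shows that $\|\bar X\|_F$, $\|\bar S\|_F$, and $\Tr(\bar\Sigma_e)$
tend to infinity as $\theta\to0$. Here $\chi_*=0$.

\medskip\noindent\textit{Case 3: $b_1,b_2<0$, and $\rho$ increases.} Let
$v=[-1,2]^T$, $C_{1,u}=v^T$, $C_{2,u}=0$, $R_{i,u}=1$, and
\[
A_u=\begin{bmatrix}-3&2\\-3&2\end{bmatrix},\qquad
Q_u=\begin{bmatrix}3&3\\3&7\end{bmatrix},\qquad\text{so that}\qquad
P=\begin{bmatrix}1&1\\1&2\end{bmatrix}.
\]
Put $k=Pv=[1,3]^T$. Then $\bar G=\diag\{-2,-4\}$ and $Y=\diag\{1/4,1/8\}$. In the
orthonormal coordinates $(\eta_1\pm\eta_2)/\sqrt2$, the only nonzero column of $K$
is $\sqrt2\,[k^T,k^T]^T$, and
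\[
M=\begin{bmatrix}0&0\\0&2P\end{bmatrix},\qquad
G=\begin{bmatrix}\bar G&-kv^T\\-kv^T&\bar G\end{bmatrix}.
\]
By the proof of Theorem~\ref{thm:main}, $W=W_0+W_1/\gamma_u+\cdots$ with
$W_0=\diag\{Y,0\}$. Comparing powers of $\gamma_u$ in \eqref{eq:W} shows that
$MW_1+W_1M=G^TW_0+W_0G+I$, and that the upper left block of $G^TW_1+W_1G$ is zero.
Write $W_1=\left[\begin{smallmatrix}Y_1&B\\B^T&D\end{smallmatrix}\right]$. The
first relation gives $B=-\frac12Ykv^TP^{-1}$ and $D=\frac14P^{-1}$. The second
becomes
\[
\bar G^TY_1+Y_1\bar G+\tfrac52(Ykv^T+vk^TY)=0,\qquad\text{so}\qquad
Y_1=\frac5{96}\begin{bmatrix}-6&1\\1&9\end{bmatrix}.
\]
Consequently $b_1=2\langle Y,Y_1\rangle=-5/128$. Moreover, $k^TYk=11/8$ and
\[
k^T(Y_1+B+B^T+D)k=\frac{135}{32}-\frac{55}8+\frac54=-\frac{45}{32}.
\]
Thus $\|K^TWK\|_F=\frac{11}4-\frac{45}{16\gamma_u}+O(\gamma_u^{-2})$ and
$b_2=-495/32$. Here $F=0$ and $s,\chi>0$. For any nonzero error in the noise
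intensities, $\rho$ is a convergent power series in $1/\gamma_u$ with a negative
linear coefficient. It is therefore strictly increasing for large $\gamma_u$.

\medskip\noindent\textit{Case 4: The printed threshold does not ensure
stability.} In order to make $\cA$ Hurwitz, formula (19) of \cite{lyu} requires
$\gamma_u$ to exceed
\[
\frac{\|P^{-1}A_u+A_u^TP^{-1}\|_2
+4N^2\,\bar\lambda\big((P^{-1}Q_uP^{-1}+H)^{-1}\big)\,\bar\lambda(H)}
{\lambda_{N-1}(\mathcal L)},
\]
where $\lambda_{N-1}(\mathcal L)$ is the smallest positive eigenvalue of
$\mathcal L$. Let $n=1$, $A_u=1$, $C_{1,u}=1$, $C_{2,u}=0$, $R_{i,u}=1/300$, and
$Q_u=1/100$. Then $H=300$ and $P=1/100$, so the threshold is $(200+12)/2=106$.
However, $G=\diag\{-5,1\}$ and $\det\cA=\gamma_u/25-5$, so $\cA$ is not Hurwitz
for $\gamma_u\le125$. This is why Theorem~\ref{thm:main} is stated for stabilizing
$\gamma_u$. The example concerns the formula as printed in \cite{lyu}; we make no
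claim about its source \cite{battilotti}.

\section{Conclusions}\label{sec:conclusions}

Under the standing assumptions of \cite{lyu} and for a stabilizing consensus
parameter, the trace bound follows from one inner product, and the expansions of
its coefficients follow from Cramer's rule. The printed auxiliary bounds and the
positivity of the first-order terms are false. Valid auxiliary bounds hold for a
stable plant with a small deviation of the state matrix. The radius approaches a
limit with an error $O(1/\gamma_u)$, but it may do so from below.

\appendix
\section{Supporting Lemmas}

Both statements are standard; see, e.g., \cite{zhou}.

\begin{lemma}\label{lem:riccati}
Under Assumption~\ref{ass:model}, the Riccati equation \eqref{eq:riccati} has a
unique positive definite solution $P$, and $A_u-PH$ is Hurwitz.
\end{lemma}

\begin{lemma}\label{lem:sylvester}
If $B_1$ and $B_2$ are Hurwitz, then $B_1Z+ZB_2^T+D=0$ has the unique solution
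$Z=\int_0^\infty e^{B_1t}De^{B_2^Tt}\,dt$, and every solution of
$\dot Z=B_1Z+ZB_2^T+D$ tends to it. A matrix $B$ is Hurwitz if $B^TT+TB<0$ for
some $T>0$.
\end{lemma}

\end{document}
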